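# Structural shrinkage of spectral estimators towards estimated dynamic factor models, in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study shrinkage of the averaged periodogram of a Gaussian time series towards a factor model fitted to the same data. Böhm and von Sachs (2008) treated one observed static factor. They needed a fixed dimension, a misspecified target and a smoothing span $m=o(\sqrt T)$, where $T$ is the sample size. We prove finite sample oracle inequalities which need none of these conditions. The target may contain $q$ latent factors with $\ell$ lags, and its loadings may be estimated by any method. The shrinkage intensity is chosen by leaving out one frequency at a time, without refitting the loadings. The same criterion can select the loadings, the number of factors and the span. Relative to the risk of the averaged periodogram, the excess over the oracle loss vanishes uniformly in the dimension if $q(\ell+1)m/T\to0$. If this condition fails, no estimator has that property. In the original one-factor setting, our estimator recovers the optimal intensity and the entire second order gain of the oracle.

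## 1. Introduction

The standard nonparametric estimator of the spectral density matrix of a $p$-dimensional time series averages the periodogram over $m$ neighbouring frequencies. Its rank is at most $m$, and its total variance is typically of order $p^2/m$. Enlarging $m$ blurs the spectrum, so for large $p$ it is natural to regularize across dimension instead.

Böhm and von Sachs (2008) do so by a convex combination of the averaged periodogram and the spectrum of a fitted one-factor model, extending the approach of Ledoit and Wolf (2003) for independent data. Their main result (theorems 3.4, 3.8 and 3.9) gives the leading term of the optimal shrinkage intensity, a plug-in estimator of this term, and consistency of the resulting data driven market shrinkage estimator (DDMSE). The dimension is fixed, and the target has to stay away from the true spectrum. They also assume $m^2/T\to0$, which excludes the usual optimal span $m\asymp T^{4/5}$. The risk of the data driven estimator is not compared with that of the oracle. Growing dimension and dynamic, latent factors are left for future work.

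Later research has addressed neighbouring questions. Böhm and von Sachs (2009) let the dimension grow, with a multiple of the identity as target. Fiecas and Ombao (2011) derive the optimal weight for a general target and assess a plug-in version by simulation. Fiecas and von Sachs (2014) estimate shrinkage parameters by a bootstrap. In the time domain, Sancetta (2008) and Mies and Steland (2022) treat dependent data of high dimension, the latter with banded and Toeplitz targets. Sun et al. (2018) and Barigozzi and Farnè (2024) obtain rates of convergence for spectra that are sparse, or of low rank plus sparse with an eigengap. We know of no dimension-free oracle inequality for spectral shrinkage towards an estimated latent factor model.

The difficulty is that the target and the periodogram share their noise. For one observed factor in fixed dimension, the estimated loadings can be replaced by their limit. For principal components without an eigengap there may be no such limit. We therefore estimate the loss *simultaneously for all loadings*. This is possible because the periodogram carries about $T/m$ nearly independent frequency bands, and loadings with $q$ factors and $\ell$ lags can adapt to only about $q(\ell+1)$ of them, however large $p$ is. The resulting inequalities have numerical constants and refer to the true spectrum. They require neither a factor structure in the data nor consistent loadings. We also show that the condition $q(\ell+1)=o(T/m)$ cannot be weakened by any method.

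Our criterion is a least squares version, in the spirit of Rudemo (1982), of frequency domain cross-validation (Hurvich, 1985; Beltrão and Bloomfield, 1987; Robinson, 1991). Matsuda, Yajima and Tong (2006) use the likelihood version to choose between spectral structures in fixed dimension. Chang and Politis (2014) prove a sharp oracle inequality for linear combinations of lag window estimators. What is new here is the uniformity in the loadings and in the dimension, and the matching lower bound.

Section 2 fixes the notation. Section 3 introduces the targets and states the oracle inequalities. Section 4 gives the lower bound and returns to the setting of the DDMSE. All proofs are in the appendix.

## 2. Multivariate spectral analysis

We observe $Y_1,\dots,Y_T$ from a centered stationary Gaussian series in $\mathbb R^n$. Its first $p$ coordinates form the series of interest $X_t$. Any further coordinates are exogenous series, such as a market index. Let $J$ be the projection on the first $p$ coordinates. We identify $p\times p$ matrices with upper left blocks of $n\times n$ matrices.

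Omitting the factor $1/2\pi$, we put

$$\Gamma(h)=\mathrm E\,Y_{t+h}Y_t',\qquad f(\omega)=\sum_{h\in\mathbb Z}\Gamma(h)e^{-ih\omega},\qquad f_X=JfJ .$$

The discrete Fourier transform and the periodogram are

$$d(\omega)=T^{-1/2}\sum_{t=1}^TY_te^{-it\omega},\qquad I(\omega)=d(\omega)d(\omega)^* .$$

A span is an odd integer $m$ with $3\le m\le T$. With $\omega_k=2\pi k/T$ and $S_kx=x(\cdot+\omega_k)$, define

$$W_m=\frac1m\sum_{|k|\le (m-1)/2}S_k,\qquad V_m=\frac1{m-1}\sum_{0<|k|\le (m-1)/2}S_k .$$

Then $\hat f^0_m=W_mI$ is the averaged periodogram and $V_mI$ is its leave-one-out version.

We write $|\cdot|$ for the Euclidean and Frobenius norms, $|\cdot|_{\rm op}$ for the operator norm and $|\cdot|_1$ for the trace norm. The sign $\int$ means the average over $(0,2\pi]$, and

$$\langle x,y\rangle=\Re\int\operatorname{tr}(xy^*),\qquad\|x\|^2=\langle x,x\rangle .$$

The letters $C,c$ denote positive numerical constants.

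## 3. Theoretical framework

### 3.1. Setup and assumptions

*Assumption* 3.1. We have $Y_t=\sum_{j\in\mathbb Z}\psi_j\epsilon_{t-j}$, with real matrices $\psi_j$ and independent standard normal vectors $\epsilon_t$, and

$$0<\tau:=\operatorname*{ess\,sup}_\omega\operatorname{tr}f(\omega)<\infty .$$

This is in force throughout. It covers every nonzero series as above with a bounded spectrum, since $\Psi(\omega)=\sum_j\psi_je^{-ij\omega}$ can be taken to be $f(\omega)^{1/2}$. Apart from $\tau$, our bounds involve

$$\sigma=\operatorname{tr}\Gamma(0),\qquad \nu=\frac1\tau\sum_j\min(|j|,T)|\psi_j|^2,\qquad t_H^2=\sum_{|h|>H}|\Gamma(h)|^2 .$$

Here $\sigma\le\tau$ is the total variance, which we estimate by $\hat\sigma=T^{-1}\sum_t|Y_t|^2$. The number $\nu$ is a mean lag length. It is $o(T)$ for every fixed series and bounded for a fixed ARMA process.

### 3.2. Dynamic factor targets

Fix integers $q\ge1$ and $\ell\ge0$. Let $\mathcal A$ be the set of $n\times n$ complex trigonometric polynomials $A$ of degree at most $\ell$ such that

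$$\sup_\omega|A(\omega)|_{\rm op}\le1,\qquad\|A\|^2\le q .$$

The second condition follows from the first if every $A(\omega)$ has rank at most $q$. Our targets are

$$\hat f^1=A\hat f^0_mA^*+D . \tag{1}$$

The filter $A=JA\in\mathcal A$ extracts the common component. The idiosyncratic part $D=JDJ$ is any Hermitian trigonometric polynomial of degree at most $\ell$.

### 3.3. Estimation of the target

We put no condition on how $A$ and $D$ depend on the data. The following choices of $A$ are covered, each with any $D$.

1. *Static principal components.* Let $A$ project on at most $q$ leading eigenvectors of the sample covariance matrix of $X_t$.

2. *Dynamic principal components* (Forni et al., 2000). Take the projection on the $q$ leading eigenvectors of $J\hat f^0_m(\omega)J$, and let $A$ be its Fejér mean of degree $\ell$.

3. *The market target of Böhm and von Sachs (2008).* Let $b=\sum_tX_tX_{0t}/\sum_tX_{0t}^2$ for a market series $X_{0t}$. Put $Y_t=(X_t',X_{0t})'$ and $A=be_n'$, where $e_n$ is the last unit vector. The target does not depend on the scale of $X_{0t}$, so we may assume $\operatorname{Var}X_{0t}=4\mathrm E|X_t|^2$. Now $|b|^2\le\sum_t|X_t|^2/\sum_tX_{0t}^2$. By lemma A.1 and Chebyshev's inequality, $A\in\mathcal A$ outside an event of probability $C\tau^2/(\sigma^2T)$. The results below apply outside that event.

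### 3.4. Oracle shrinkage

Let $\mathcal Z$ be the set of trigonometric polynomials of degree at most $\ell$ with values in $[0,1]$. For an intensity $z\in\mathcal Z$ and $\theta=(m,z,A,D)$, define

$$\hat f_\theta=z\hat f^1+(1-z)J\hat f^0_mJ,\qquad L(\theta)=\|\hat f_\theta-f_X\|^2 . \tag{2}$$

Let $\Theta_m$ be the set of all such $\theta$ with span $m$, and let $\Theta=\bigcup_m\Theta_m$.

The statistician specifies a set of candidates $\hat\Theta\subset\Theta$, which may depend on the data. It can consist of all intensities for one fitted target, or for targets with $1,\dots,q$ factors. It can also be the whole of $\Theta$. Our benchmark is $\inf_{\hat\Theta}L$. This oracle knows $f$ and minimizes the realized loss, so it is at least as good as one that minimizes the risk.

### 3.5. Data driven estimation

Let $\hat f_\theta^-$ be obtained from (1) and (2) by replacing $\hat f^0_m$ with $V_mI$, while $z$, $A$ and $D$ are kept. Our criterion is

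$$\mathrm{CV}(\theta)=\|\hat f_\theta\|^2-2\langle\hat f^-_\theta,I\rangle .$$

For a given target it is a convex quadratic function of the $2\ell+1$ coefficients of $z$. Up to a term which does not depend on $\theta$, its error is

$$\Delta(\theta)=L(\theta)-\mathrm{CV}(\theta)-\|f_X\|^2-2\langle f_X,I-f\rangle .$$

We measure the size of the problem by

$$r=q(\ell+1)+\nu .$$

*Theorem* 3.1. For every $\varepsilon\in(0,1]$ and every integer $H\ge0$,

$$\mathrm E\sup_{\theta\in\Theta}\Big(|\Delta(\theta)|-\varepsilon L(\theta)-\frac{\varepsilon\tau^2}m\Big)_+\le C\Big\{\frac{\tau^2(r+H)}{\varepsilon T}+\tau t_H\sqrt{\frac rT}\Big\}. \tag{3}$$

*Proof.* See A.1. □

In what follows, candidate sets and minimizers are taken to be measurable. If a minimum is not attained, any point within $\hat\sigma^2/T$ of the infimum may be used. This changes only the constants, because $\mathrm E\hat\sigma^2\le3\tau^2$.

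For a given span, put

$$R_m=\frac{\tau^2}m+\|\mathrm E\hat f^0_m-f\|^2 .$$

By lemmata A.1 and A.2,

$$\frac{\sigma^2}m-\frac{26\tau^2r}T\le\mathrm E\|\hat f^0_m-\mathrm E\hat f^0_m\|^2\le\frac{2\tau^2}m . \tag{4}$$

Thus $R_m$ has the order of the risk of the averaged periodogram when $\tau/\sigma$ is bounded and $rm/T\to0$. Our main result is the following.

*Theorem* 3.2. Let $rm\le T$. Let $\hat\Theta\subset\Theta_m$ depend on the data in any way and contain a point with $z=0$. If $\hat\theta$ minimizes $\mathrm{CV}$ over $\hat\Theta$, then

$$\mathrm E\,L(\hat\theta)\le\mathrm E\inf_{\theta\in\hat\Theta}L(\theta)+C\Big(\frac{rm}T\Big)^{1/10}R_m .$$

*Proof.* See A.2. □

The dimension does not appear, and the target may be correct, nearly correct or wrong. The exponent $1/10$ needs no smoothness of $f$. If $t_H/\tau$ decays geometrically, the same proof with $H\asymp\log T$ gives a factor of order $\{(r+\log T)m/T\}^{1/2}$.

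### 3.6. Choice of the smoothing span

A small penalty allows the span to be chosen together with the other parameters.

*Theorem* 3.3. Let $\mu\in(0,1]$, let $\hat\Theta\subset\Theta$ depend on the data in any way, and let $\hat\theta$ minimize $\mathrm{CV}(\theta)+\mu\hat\sigma^2/m$ over $\hat\Theta$. For every integer $H\ge0$,

$$\mathrm E\,L(\hat\theta)\le(1+\mu)\,\mathrm E\inf_{\theta\in\hat\Theta}\Big\{L(\theta)+\frac{2\mu\hat\sigma^2}m\Big\}+C\Big\{\frac{\tau^4(r+H)}{\mu\sigma^2T}+\tau t_H\sqrt{\frac rT}\Big\}.$$

*Proof.* See A.2. □

For fixed $\mu$, bounded $\tau/\sigma$ and geometrically decaying $t_H/\tau$, the remainder is of order $\tau^2(r+\log T)/T$.

## 4. Performance of the estimator

### 4.1. Influence of the number of factors and lags

We now ask whether another method could compete with a larger class of targets. Take $n=p$ and fix $K\ge2$. Let $\mathcal P_p$ be the class of $p$-dimensional series with

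$$\tau\le K\sigma,\qquad\nu\le K(1+T/m^2).$$

The smallest relative excess risk that can be guaranteed in all dimensions is

$$\rho_T=\sup_p\ \inf_{\tilde f}\ \sup_{\mathcal P_p}\ \frac{\big(\mathrm E\|\tilde f-f\|^2-\mathrm E\inf_{\Theta_m}L\big)_+}{\mathrm E\|\hat f^0_m-f\|^2},$$

where $\tilde f$ ranges over all estimators.

*Theorem* 4.1. Let $m,q,\ell$ depend on $T$, with $m\to\infty$ and $m/T\to0$. Then

$$\rho_T\to0\quad\text{if and only if}\quad q(\ell+1)m/T\to0 .$$

In that case, minimizing $\mathrm{CV}$ over $\Theta_m$ achieves the convergence.

*Proof.* See A.3. □

### 4.2. Comparison with the DDMSE

In fixed dimension and under misspecification, shrinkage improves the risk only by a term of order $m^{-2}$. We show that our criterion is accurate on this finer scale too.

Consider the market target, with $\operatorname{Var}X_{0t}>0$ and with $D$ the diagonal matrix of mean squared regression residuals. Let $\beta$ and $D_0$ be the population versions of $b$ and $D$. Let $f_{00}$ be the spectrum of $X_{0t}$ and $f_{X0}$ the vector of cross-spectra. Put

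$$\gamma=|\beta\beta'f_{00}+D_0-f_X|^2,\qquad a=(\operatorname{tr}f_X)^2-|\beta'f_{X0}|^2 .$$

We write $L(z)$ for the loss at intensity $z$, and let $\hat z$ minimize $\mathrm{CV}$ over $\mathcal Z$.

*Theorem* 4.2. Let the series be fixed, with $\sum_h|h||\Gamma(h)|<\infty$ and $\min_\omega\gamma(\omega)>0$. Let $m\to\infty$ and $m^2/T\to0$. Choose $\ell\to\infty$ such that $\ell^2/m\to0$ and $\ell m^2/T\to0$. Then, in probability,

$$\Big\|m\hat z-\frac{a_+}\gamma\Big\|\to0,\qquad m^2\{L(0)-L(\hat z)\}\to\int\frac{a_+^2}\gamma,\qquad m^2\{L(\hat z)-\min_{\mathcal Z}L\}\to0 .$$

For every bounded deterministic function $\varphi\ge0$, in probability,

$$m^2\{L(0)-L(\varphi/m)\}\to\int(2a\varphi-\gamma\varphi^2)\le\int\frac{a_+^2}\gamma .$$

*Proof.* See A.4. □

Hence $a_+/(m\gamma)$ is the asymptotically best frequency dependent intensity, and $\hat z$ realizes all of its gain. Since $\sup\hat z\le\sqrt{2\ell+1}\,\|\hat z\|\to0$ in probability, the estimator is also consistent at each frequency, like the DDMSE.

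The function $a$ is the numerator in theorem 3.4 of Böhm and von Sachs (2008) after two corrections. First, setting the derivative of their risk to zero gives the covariance term in their equation (23) the coefficient one, not two. Second, away from $0$ and $\pi$, the variance in their equation (27) should be $f_{ii}f_{jj}$.

## 5. Conclusions

Structural shrinkage can be tuned without knowing how well the factor model has been estimated. One cross-validation criterion is valid for all loadings at once and in every dimension, provided the number of factors times the number of lags is small compared with $T/m$. Beyond this point, no estimator matches the oracle uniformly.

Our results concern Gaussian series and loss integrated over frequency. The excess in theorem 3.2 is measured against $R_m$, so it need not be small relative to an oracle loss of lower order than $R_m$. The threshold in theorem 4.1 is sharp, but we do not claim this for the exponent $1/10$. Finally, minimizing over all loadings is not a convex problem, although the theorems apply to any set of candidates that an algorithm produces.

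## Appendix A: Proofs

We write $W=W_m$, $V=V_m$, $F=\mathrm EI$ and $N=I-F$. The coefficient of $e^{-ih\omega}$ in a function $x$ is $x_h$, and $x^{>H}$ is the part of $x$ with $|h|>H$. Thus $F_h=(1-|h|/T)_+\Gamma(h)$ and $|F|\le\operatorname{tr}F\le\tau$. Put

$$\mathcal Lx=(1-z)JxJ+zAxA^*,\qquad\text{so that}\qquad\hat f_\theta=\mathcal LWI+zD .$$

Suprema over $\mathcal L$ run over $z\in\mathcal Z$ and $A\in\mathcal A$. These operators satisfy $\|\mathcal Lx\|\le\|x\|$. Their family is closed under adjoints and under translation of $z$ and $A$.

With the Fejér kernel $\Phi(\lambda)=T^{-1}|\sum_{t=1}^Te^{it\lambda}|^2$, let

$$w^2=\iint\Phi(\lambda)\,|f(\omega+\lambda)-f(\omega)|_1^2 .$$

We have $\int\Phi(\lambda)|e^{ih\lambda}-1|^2=2\min(1,|h|/T)$. Since $f=\Psi\Psi^*$, also $|f(\omega+\lambda)-f(\omega)|_1\le2\sqrt\tau\,|\Psi(\omega+\lambda)-\Psi(\omega)|$. Parseval's identity gives

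$$2\|F-f\|^2\le2\sum_h\min(1,|h|/T)|\Gamma(h)|^2\le w^2\le8\tau^2\nu/T . \tag{5}$$

We use two standard facts (Ledoux and Talagrand, 1991, chapter 3; de la Peña and Giné, 1999, chapter 3).

* *Equivalence of moments.* Let $\xi$ be the norm of a Banach space valued polynomial of degree at most four in Gaussian variables. Then $\|\xi\|_{L^8}\le C\,\mathrm E\xi$.
* *Sudakov–Fernique inequality.* If separable centered Gaussian processes satisfy $\mathrm E(Z_s-Z_t)^2\le\mathrm E(\tilde Z_s-\tilde Z_t)^2$ for all $s,t$, then $\mathrm E\sup Z\le\mathrm E\sup\tilde Z$.

### A.1. Proof of theorem 3.1

The lemmata used here are proved in A.1.1. Put $B=\mathcal LWF+zD-f_X$, so that $\hat f_\theta-f_X=B+\mathcal LWN$. From the definitions,

$$\tfrac12\Delta(\theta)=\langle\hat f^-_\theta-f_X,N\rangle+\langle\hat f^-_\theta-\hat f_\theta,F\rangle+\langle\hat f_\theta-f_X,F-f\rangle .$$

Expanding the first two terms gives

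$$\tfrac12\Delta(\theta)=Q+U+P+\langle B,N\rangle+\langle\hat f_\theta-f_X,F-f\rangle, \tag{6}$$

where

$$Q=\langle\mathcal LVN,N\rangle,\qquad P=\langle\mathcal L(V-W)F,F\rangle,$$

$$U=\langle\mathcal L(V-W)F,N\rangle+\langle\mathcal L(V-W)N,F\rangle .$$

Note that $V-W=(W-S_0)/(m-1)$.

*Step 1: the term $\langle B,N\rangle$.* Let $\Pi$ project on the lags $|h|\le H+3\ell$. Let $\Pi'$ project on the at most $12\ell$ lags with $H-3\ell<|h|\le H+3\ell$. Put

$$\tilde B=\mathcal LWF^{>H}-Jf^{>H}J .$$

Then $\|\tilde B\|\le2t_H$, and $\tilde B$ has no coefficients at $|h|\le H-3\ell$. Moreover, $B-\tilde B$ has degree at most $H+3\ell$. Hence $\langle B,N\rangle=\langle B,\Pi N\rangle+\langle\tilde B,N\rangle-\langle\tilde B,\Pi'N\rangle$, and

$$|\langle B,N\rangle|\le\big(\sqrt{L(\theta)}+\|WN\|\big)\|\Pi N\|+Z,\qquad Z=\sup_{m,\mathcal L}|\langle\tilde B,N\rangle|+2t_H\|\Pi'N\| . \tag{7}$$

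By lemma A.1, $\mathrm E\|\Pi N\|^2\le C\tau^2(r+H)/T$ and $\mathrm E\|\Pi'N\|^2\le C\tau^2r/T$.

With $\vartheta_h$ from lemma A.5, let $s_m=\sum_{|h|>H}|\Gamma(h)|^2/(1+m\vartheta_h)\in[0,t_H^2]$. That lemma gives

$$\|(W_m-W_{m'})F^{>H}\|^2\le C|s_m-s_{m'}| .$$

Apply lemma A.4 to these differences, to $W_3F^{>H}$ and to $f^{>H}$, and then apply lemma A.6. This yields

$$\mathrm EZ\le C\tau t_H\sqrt{r/T}. \tag{8}$$

*Step 2: spans in a dyadic block.* Lemma A.2 and (5) give $|\mathrm EQ|\le C\tau^2r/T$ for all $m$ and $\mathcal L$. Define

$$M_j=\max_{2^j<m\le2^{j+1}}\Big\{\sup_{\mathcal L}\big(|Q-\mathrm EQ|+|U|+|P|\big)+\|WN\|\,\|\Pi N\|\Big\}.$$

We claim that

$$\|M_j\|_{L^4}\le C\,2^{-j/2}\delta,\qquad\delta=\tau^2\sqrt{(r+H)/T}. \tag{9}$$

We treat the four terms in turn.

The quantity $(m-1)(Q-\mathrm EQ)$ is a partial sum over $0<|k|\le(m-1)/2$. By lemmata A.1 and A.4, the supremum over $\mathcal L$ of its increment between $m$ and $m'$ has $L^4$ norm at most $C\tau^2(r|m-m'|/T)^{1/2}$. Lemma A.6 bounds the maximum of the partial sums by $C\tau^2(2^jr/T)^{1/2}$ in $L^4$. It remains to divide by $m-1\ge2^j$.

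The same argument for $mWN$, using lemma A.1 and equivalence of moments, bounds the maximum of $\|WN\|$ over the block by $C\tau2^{-j/2}$ in $L^8$. The $L^8$ norm of $\|\Pi N\|$ is at most $C\delta/\tau$. Hölder's inequality bounds the product.

For $U$, let

$$\xi_k=\sup_{\mathcal L}|\langle\mathcal LS_kF,N\rangle|+\sup_{\mathcal L}|\langle\mathcal LS_kN,F\rangle| .$$

The second supremum equals $\sup_{\mathcal L}|\langle\mathcal LS_{-k}F,N\rangle|$. Lemma A.4 therefore gives $\|\xi_k\|_{L^4}\le C\delta$. On the block we have $|U|\le2^{-j}(\xi_0+2^{-j}\sum_{|k|\le2^j}\xi_k)$.

Finally, lemma A.5 and (5) give $\|WF-F\|^2\le\pi mw^2$. Thus $|P|\le C\tau w/\sqrt m\le C\delta/\sqrt m$. This proves (9).

*Step 3: summation.* For $x\ge0$ and $y>0$ we have $(x-y)_+\le\min(x,x^4/y^3)$. Hence

$$\sum_j\mathrm E\big(2M_j-\varepsilon\tau^22^{-j-1}\big)_+\le C\sum_j\min\Big\{2^{-j/2}\delta,\frac{2^j\delta^4}{(\varepsilon\tau^2)^3}\Big\}\le\frac{C\delta^2}{\varepsilon\tau^2}. \tag{10}$$

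For the last step, split the sum at $2^j=(\varepsilon\tau^2/\delta)^2$. The terms of (6) and (7) not yet treated contribute to $|\Delta(\theta)|$ at most

$$2\sqrt{L(\theta)}\,(\|\Pi N\|+\|F-f\|)\le\varepsilon L(\theta)+\varepsilon^{-1}(\|\Pi N\|+\|F-f\|)^2 .$$

By (5), the last term has expectation at most $C\tau^2(r+H)/(\varepsilon T)$. Together with (8), (10) and the bound on $\mathrm EQ$, this proves (3). □

#### A.1.1. Lemmata needed for A.1

Below, $\mathcal K$ is a set of $\#\mathcal K$ distinct residues modulo $T$.

*Lemma* A.1. For $|h|<T$,

$$\mathrm E|N_h|^2\le\frac{2\tau^2(T-|h|)}{T^2},\qquad\mathrm E\Big\|\sum_{k\in\mathcal K}S_kN\Big\|^2\le2\tau^2\,\#\mathcal K,\qquad\operatorname{Var}\hat\sigma\le\frac{2\tau^2}T .$$

*Proof.* The matrix $N_h$ is the centered sample autocovariance. Isserlis' formula for Gaussian fourth moments gives

$$\mathrm E|N_h|^2=T^{-2}\sum_{s,t=1}^{T-|h|}\big[\{\operatorname{tr}\Gamma(s-t)\}^2+\operatorname{tr}\{\Gamma(s-t+h)\Gamma(s-t-h)\}\big].$$

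For fixed $s$, the sum over $t$ is at most $\int(\operatorname{tr}f)^2+\|f\|^2\le2\tau^2$. This proves the first bound.

The operator $\sum_{\mathcal K}S_k$ multiplies $N_h$ by $\chi(h)=\sum_{\mathcal K}e^{-ih\omega_k}$, which has period $T$. The second bound follows from

$$\sum_{|h|<T}(1-|h|/T)|\chi(h)|^2=\sum_{h=0}^{T-1}|\chi(h)|^2=T\,\#\mathcal K .$$

Lastly, $\operatorname{Var}\hat\sigma=2T^{-2}\sum_{s,t}|\Gamma(s-t)|^2\le2\|f\|^2/T$. □

*Lemma* A.2. If $A$ is deterministic and $\sup|A|_{\rm op}\le1$, then

$$\sum_{k\in\mathcal K}\int\Big|\mathrm E\operatorname{tr}\{A(S_kN)A^*N\}-1_{k=0}|\operatorname{tr}AF|^2\Big|\le3w^2+\frac{2\tau^2\,\#\mathcal K}T .$$

If $A$ is also constant, then

$$\int\Big|m\,\mathrm E\operatorname{tr}\{A(WN)A^*(WN)\}-W|\operatorname{tr}AF|^2\Big|\le3w^2+\frac{2\tau^2m}T .$$

*Proof.* Put $\chi_\alpha(\lambda)=T^{-1/2}\sum_{t=1}^Te^{it(\lambda-\alpha)}$. Then

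$$G(\alpha,\alpha'):=\mathrm E\,d(\alpha)d(\alpha')^*=f(\alpha')\int\chi_\alpha\bar\chi_{\alpha'}+G^\circ(\alpha,\alpha'),$$

where $G^\circ(\alpha,\alpha')=\int\{f-f(\alpha')\}\chi_\alpha\bar\chi_{\alpha'}$. By Isserlis' formula, the expectation in the first statement equals $|\operatorname{tr}A(\omega)G(\omega+\omega_k,\omega)|^2$ plus a term of modulus at most $|G(\omega+\omega_k,-\omega)|^2$.

The functions $\chi_{\omega+\omega_k}$, $k\in\mathcal K$, are orthonormal. By Bessel's inequality, both $\sum_k|\operatorname{tr}A(\omega)G^\circ(\omega+\omega_k,\alpha')|^2$ and $\sum_k|G^\circ(\omega+\omega_k,\alpha')|^2$ are at most

$$\int\Phi(\lambda-\alpha')\,|f(\lambda)-f(\alpha')|_1^2 .$$

For $\alpha'=\pm\omega$ this integrates over $\omega$ to $w^2$.

Now $G(\omega,\omega)=F(\omega)$, and $G(\omega+\omega_k,\omega)=G^\circ(\omega+\omega_k,\omega)$ for $k\ne0$. So the first Isserlis terms contribute at most $w^2$. The function $|\int\chi_{\omega+\omega_k}\bar\chi_{-\omega}|^2=|T^{-1}\sum_te^{-it(2\omega+\omega_k)}|^2$ integrates to $1/T$. So the second terms contribute at most $2w^2+2\tau^2\,\#\mathcal K/T$.

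For the second statement, expand both factors $WN$. Apply the first statement to each of the $m$ shifts in the second factor, and average. □

The next lemma removes the dimension from the problem. Its comparison argument is modelled on that for Chevet's inequality (Ledoux and Talagrand, 1991, chapter 3).

*Lemma* A.3. Let $g$ be a deterministic matrix function and $v$ a deterministic vector function, and put $\Lambda^2=\int|g|^2|v|^2$. Then

$$\mathrm E\sup_{\mathcal L}\Big|\Re\int d^*(\mathcal Lg)v\Big|\le C\Lambda\sqrt{\tau r/T}.$$

*Proof.* Let $d_\epsilon$ be the discrete Fourier transform of $\epsilon_1,\dots,\epsilon_T$. We use the classical decomposition

$$d(\omega)-\Psi(\omega)d_\epsilon(\omega)=T^{-1/2}\sum_{t,j}\psi_j\epsilon_te^{-i(t+j)\omega}\big(1_{1\le t+j\le T}-1_{1\le t\le T}\big).$$

It gives $\mathrm E\|d-\Psi d_\epsilon\|^2=2\tau\nu/T$. Since $\|(\mathcal Lg)v\|\le\Lambda$, we may replace $d$ by $\Psi d_\epsilon$.

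Consider the Gaussian process $\Re\int d_\epsilon^*y$, where $y=z\Psi^*A_1gA_2v$. It is indexed by $A_1,A_2\in\mathcal A$ and by the real trigonometric polynomials $z$ of degree at most $\ell$ with $|z|\le1$. Because $z$ may change sign, its supremum equals the supremum of its modulus.

By Bessel's inequality, an increment has variance at most $\|y-\tilde y\|^2/T$. Changing one factor at a time, and using $|\Psi|^2\le\tau$, we get

$$\|y-\tilde y\|^2\le3\big\{\|\mathcal T_0(z-\tilde z)\|^2+\|\mathcal T_1(A_1-\tilde A_1)\|^2+\|\mathcal T_2(A_2-\tilde A_2)\|^2\big\},$$

with the linear maps

$$\mathcal T_0z=\sqrt\tau\,|g||v|z,\qquad\mathcal T_1A=|v|\Psi^*Ag,\qquad\mathcal T_2A=\sqrt\tau\,gAv .$$

For the unit vectors $e_i$ we have

$$\sum_{i,j}|\Psi^*e_ie_j'g|^2=|\Psi|^2|g|^2,\qquad\sum_{i,j}|ge_ie_j'v|^2=|g|^2|v|^2 .$$

Hence each $\mathcal T_i$, as a real linear map on trigonometric polynomials of degree at most $\ell$, has squared Hilbert–Schmidt norm at most $2(2\ell+1)\tau\Lambda^2$.

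Let $\mathcal G_0,\mathcal G_1,\mathcal G_2$ be independent isonormal processes. By the Sudakov–Fernique inequality, the expected supremum is at most

$$\sqrt{\frac3T}\sum_{i=0}^2\mathrm E\sup_{\|x\|^2\le q}\mathcal G_i(\mathcal T_ix)\le\sqrt{\frac{3q}T}\sum_{i=0}^2\|\mathcal T_i\|_{\rm HS}\le C\Lambda\sqrt{\frac{\tau q(\ell+1)}T}.$$

This covers the part $zAgA^*$ of $\mathcal Lg$. For $(1-z)JgJ$, fix $A_1=A_2=J$. Then only $\mathcal T_0$ occurs. □

*Lemma* A.4. Let $g$ be a Hermitian matrix function which is either deterministic or the image of $N$ under a deterministic linear map. Then

$$\Big\|\sup_{\mathcal L}\big|\langle\mathcal Lg,N\rangle-\mathrm E\langle\mathcal Lg,N\rangle\big|\Big\|_{L^4}^2\le\frac{C\tau^2r}T\,\mathrm E\|g\|^2,\qquad\operatorname{Var}\langle g,N\rangle\le\frac{C\tau^2}T\,\mathrm E\|g\|^2 .$$

*Proof.* We decouple by the usual Gaussian rotation. Let $\tilde d$ be an independent copy of $d$, and let $\tilde N=\tilde d\tilde d^*-F$. Then $u=(d-\tilde d)/\sqrt2$ and $v=(d+\tilde d)/\sqrt2$ are independent copies of $d$, and

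$$uv^*+vu^*=N-\tilde N,\qquad vv^*-F=\tfrac12\big(N+\tilde N+d\tilde d^*+\tilde dd^*\big).$$

If $g$ is deterministic, put $g_v=g$. Otherwise, let $g_v$ be twice the image of $vv^*-F$ under the linear map. In both cases

$$\langle\mathcal Lg,N\rangle-\mathrm E\langle\mathcal Lg,N\rangle=\mathrm E\big[\langle\mathcal Lg_v,N-\tilde N\rangle\,\big|\,d\big]=2\,\mathrm E\Big[\Re\int u^*(\mathcal Lg_v)v\,\Big|\,d\Big]. \tag{11}$$

Indeed, terms which are odd in $\tilde d$ or linear in $\tilde N$ have conditional mean zero. The Cauchy–Schwarz inequality and equivalence of moments, applied at each frequency, give

$$\mathrm E\int|g_v|^2|v|^2\le C\tau\,\mathrm E\|g\|^2 .$$

Apply Jensen's inequality to (11), and then lemma A.3 conditionally on $v$. This gives the first bound with $L^1$ in place of $L^4$. Equivalence of moments gives it in $L^4$.

For the variance, use (11) with the identity in place of $\mathcal L$. The covariance matrix of $(Y_1,\dots,Y_T)$ has operator norm at most $\tau$. Therefore $\mathrm E[\,|\int u^*g_vv|^2\mid v]\le\tau T^{-1}\int|g_v|^2|v|^2$. □

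*Lemma* A.5. Let $\vartheta_h\in[0,\pi/2]$ be the distance of $\pi h/T$ from $\pi\mathbb Z$. The operator $W_m$ multiplies the $h$th coefficient by $\kappa_m(h)=\sin(m\vartheta_h)/(m\sin\vartheta_h)$, read as $1$ if $\vartheta_h=0$. Moreover,

$$c\min(1,m^2\vartheta_h^2)\le1-\kappa_m(h)\le\min(2,m\vartheta_h),$$

$$|\kappa_m(h)-\kappa_{m'}(h)|^2\le C\Big|\frac1{1+m\vartheta_h}-\frac1{1+m'\vartheta_h}\Big| .$$

*Proof.* The multiplier is the Dirichlet kernel, and $1-\kappa_m(h)=2m^{-1}\sum_{|k|\le(m-1)/2}\sin^2(k\vartheta_h)$. This gives the upper bound, and also the lower bound if $m\vartheta_h\le\pi$. If $m\vartheta_h>\pi$, then $|\kappa_m(h)|\le1/2$.

For the last statement, let $\phi(x)=\sin(x)/x$. Then $\kappa_m(h)=\phi(m\vartheta_h)/\phi(\vartheta_h)$ and $\phi(\vartheta_h)\ge2/\pi$. Both $|\phi(x)|$ and $|\phi'(x)|$ are at most $3/(1+x)$. For $0\le x<y$ it follows that

$$|\phi(x)-\phi(y)|^2\le C\{(1+x)^{-1}-(1+y)^{-1}\}.$$

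Here we use the derivative and the Cauchy–Schwarz inequality if $y-x\le1$, and the bound on $|\phi|$ otherwise. □

*Lemma* A.6. Let $U_1,\dots,U_k$ be random elements of a normed space, and let $s_1,\dots,s_k\in[0,s]$. Suppose the norm of $U_i-U_j$ is at most $\alpha|s_i-s_j|^{1/2}$ in $L^4$ for all $i,j$. Then the maximum over $i$ of the norm of $U_i-U_1$ is at most $C\alpha\sqrt s$ in $L^4$.

*Proof.* This is Kolmogorov's chaining argument. Take $s=1$, and choose one index in each dyadic interval which contains some $s_i$. At most $2^j$ links join level $j$ to level $j-1$. Their maximum has $L^4$ norm at most $2^{j/4}\alpha2^{(1-j)/2}$, which is summable. □

### A.2. Proofs of theorems 3.2 and 3.3

Let $\Xi$ be the supremum in (3).

*Theorem 3.2.* For $\theta\in\hat\Theta$ we have $L(\hat\theta)-L(\theta)\le\Delta(\hat\theta)-\Delta(\theta)$. With $L^*=\inf_{\hat\Theta}L$ and $\varepsilon\le1/2$, this gives

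$$L(\hat\theta)-L^*\le4\varepsilon L^*+4\varepsilon\tau^2/m+4\Xi . \tag{12}$$

Since $z=0$ is a candidate, $\mathrm EL^*\le2R_m$ by (4).

Put $\eta=rm/T$, $\varepsilon=\eta^{1/10}/2$ and $H=\lfloor\eta^{1/5}T/m\rfloor$. The $h$th coefficient of $f-\mathrm E\hat f_m^0$ is

$$\{1-\kappa_m(h)(1-|h|/T)_+\}\,\Gamma(h).$$

The factor in braces is at least $1/2$ for $|h|>T/2$. By lemma A.5 it is at least $c\eta^{2/5}$ for $H<|h|\le T/2$. Hence $t_H\le C\eta^{-2/5}\sqrt{R_m}$. Moreover,

$$\tau^2(r+H)/T\le2\eta^{1/5}R_m,\qquad\tau\sqrt{r/T}\le\sqrt{\eta R_m}.$$

Theorem 3.1 now gives $\mathrm E\Xi\le C\eta^{1/10}R_m$. Take expectations in (12). □

*Theorem 3.3.* Take $\varepsilon=\mu\sigma^2/(4\tau^2)\le\mu/4$. Then $\varepsilon\tau^2\le\mu\hat\sigma^2+\zeta$, where $\zeta=\frac14\sigma^21_{\hat\sigma<\sigma/2}$. Lemma A.1 and Chebyshev's inequality give $\mathrm E\zeta\le2\tau^2/T$.

Let $\hat m$ be the span of $\hat\theta$. For $\theta\in\hat\Theta$,

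$$\begin{aligned}(1-\varepsilon)L(\hat\theta)&\le(1+\varepsilon)L(\theta)+\mu\hat\sigma^2\Big(\frac1m-\frac1{\hat m}\Big)+\varepsilon\tau^2\Big(\frac1m+\frac1{\hat m}\Big)+2\Xi\\&\le(1+\varepsilon)L(\theta)+\frac{2\mu\hat\sigma^2}m+\zeta+2\Xi .\end{aligned}$$

Since $(1+\varepsilon)/(1-\varepsilon)\le1+\mu$, the result follows from theorem 3.1. □

### A.3. Proof of theorem 4.1

On $\mathcal P_p$ we have $\nu m/T\le K(m/T+1/m)\to0$. Sufficiency therefore follows from theorem 3.2 and (4).

For necessity, pass to a subsequence on which $q(\ell+1)m/T\ge\eta_0>0$. Put

$$\delta=\min(\eta_0/2,1/100),\qquad\alpha=\delta/4000,\qquad s=\lfloor\delta T/m\rfloor .$$

Fix $T$ so large that $\delta/(2m)\le s/T\le\alpha/800$. We let $p'=p-1$ tend to infinity, and $o(1)$ refers to this limit.

*The family.* Let $\xi_t\in\mathbb R$ and $\epsilon_t\in\mathbb R^{p'}$ be independent standard normal, and define

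$$X_t=\begin{pmatrix}\sqrt\alpha\,\xi_t\\ \sum_{h=1}^su_h\xi_{t-h}+\epsilon_t/\sqrt{p'}\end{pmatrix},\qquad u_h\in\{\pm(p'T)^{-1/2}\}^{p'} .$$

Let $\mathcal U$ be the set of matrices $U=(u_1,\dots,u_s)$ with $|TU'U-\mathrm{Id}|_{\rm op}\le(p')^{-1/4}$. Under independent uniform signs, $\mathcal U$ has probability at least $1-s^2/\sqrt{p'}$ by Markov's inequality.

Put $u(\omega)=\sum_hu_he^{-ih\omega}$, and let $\phi$ be the column vector with blocks $\sqrt\alpha$ and $u$. Then

$$f=\phi\phi^*+\operatorname{diag}(0,\mathrm{Id})/p',\qquad\|f-\phi\phi^*\|=o(1).$$

On $\mathcal U$ we have $|u(\omega)|^2\le2s/T$. Hence $1\le\sigma\le\tau\le2$ and $\nu\le s^2/T\le T/m^2$, so the series belongs to $\mathcal P_p$.

The autocovariances vanish for $|h|>s$, and

$$\sum_{h\ne0}|\Gamma(h)|^2\le\int(2\alpha|u|^2+|u|^4)\le3\alpha s/T .$$

By lemma A.5, $0\le1-\kappa_m(h)(1-|h|/T)\le5\delta$ for $|h|\le s$, with value zero at $h=0$. Consequently,

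$$\|WF-f\|^2\le75\delta^2\alpha s/T,\qquad\mathrm E\|\hat f^0_m-f\|^2\le9/m . \tag{13}$$

*Every estimator has large risk.* We use Assouad's method. For $1\le h\le s$, the lower block of the first column of $\Gamma(h)$ is $\sqrt\alpha\,u_h$. Estimate the $sp'$ signs by the signs of the real parts of the corresponding coefficients of $\tilde f$. Each error contributes at least $\alpha/(p'T)$ to $\|\tilde f-f\|^2$.

Even if all $\xi_t$ are revealed, two laws that differ in one sign have Kullback–Leibler divergence $2$. The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, chapter 2). Under uniform signs, the expected fraction of errors is thus at least $e^{-2}/4>1/30$. This fraction is bounded by one, and $\mathcal U$ has probability $1-o(1)$. For large $p'$, therefore,

$$\inf_{\tilde f}\max_{U\in\mathcal U}\mathrm E\|\tilde f-f\|^2\ge\frac{\alpha s}{30T}. \tag{14}$$

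*The oracle has small risk.* Let $U\in\mathcal U$, and take $z=1$ and $D=0$.

Suppose first that $q\ge2$. Then $s\le(q-1)(\ell+1)$, so $\{1,\dots,s\}$ splits into at most $q-1$ intervals $\mathcal I_j$ with at most $\ell+1$ elements each. Let $\tilde u_h$ be the orthonormal columns of $U(U'U)^{-1/2}$, and put

$$v_j(\omega)=(\#\mathcal I_j)^{-1/2}\sum_{h\in\mathcal I_j}\tilde u_he^{-ih\omega},\qquad A=\operatorname{diag}\Big(1,\sum_jv_jv_j^*\Big).$$

This is an orthogonal projection of rank at most $q$ and degree at most $\ell$, so $A\in\mathcal A$. Its lower block fixes $\sum_h\tilde u_he^{-ih\omega}$, and $|u_h-\tilde u_h/\sqrt T|=o(1)$. Hence $\|AfA^*-f\|=o(1)$ uniformly on $\mathcal U$.

The range of $A$ lies in the span of the first coordinate and the $u_h$. The projection of $X_t$ on this span has a spectrum with trace at most $\alpha+2s/T+s/p'\le2\alpha$. Lemma A.1, applied to the projected series, bounds the variance of $\hat f_\theta$ by $8\alpha^2/m$. With (13), for large $p'$,

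$$\mathrm EL(\theta)\le\Big(\frac1{250}+75\delta^2\Big)\frac{\alpha s}T+o(1)\le\frac{\alpha s}{60T}.$$

If $q=1$, then $s\le\ell$. Take $A=(\alpha+2s/T)^{-1/2}\phi e_1'\in\mathcal A$. Then $\|\hat f_\theta-\phi\phi^*\|\le\|(WI)_{11}-\alpha-2s/T\|$. By lemma A.1, for large $p'$,

$$\mathrm EL(\theta)\le\frac{2\alpha^2}m+\frac{4s^2}{T^2}+o(1)\le\frac{\alpha s}{60T}.$$

In both cases, (13) and (14) give $\rho_T\ge\alpha\delta/1080$. □

### A.4. Proof of theorem 4.2

Here constants may depend on the series. The summability condition makes $f$ Lipschitz and gives

$$\sup|F-f|=O(1/T),\qquad\sup|WF-f|=O(m/T),\qquad w^2=O(1/T).$$

Let $\mathcal Mx=AxA'-JxJ$ with $A=be_n'$, and define $\mathcal M_0$ likewise with $\beta e_n'$. By lemma A.1, both $\mathcal M-\mathcal M_0$ and $D-D_0$ are $O_p(T^{-1/2})$.

Write $(x,y)=\Re\operatorname{tr}(xy^*)$, $M=\mathcal MWI+D$ and $M^-=\mathcal MVI+D$. Then

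$$L(z)-L(0)=\int(z^2|M|^2-2zy),\qquad y=(M,f-WI),$$

$$\mathrm{CV}(z)-\mathrm{CV}(0)=\int(z^2|M|^2-2z\hat y),\qquad\hat y=(M^-,I)-(M,WI).$$

Call a real random function *negligible* if it is a sum of a fixed number of terms $\xi x$, where $\xi=O_p(1)$ is a scalar and

$$\int|x|=O_p(T^{-1/2})\qquad\text{or}\qquad\sup_{|\varphi|\le1}\mathrm E\Big(\int\varphi x\Big)^2=O(1/T).$$

The supremum is over deterministic $\varphi$. The projection of a negligible function on the trigonometric polynomials of degree at most $\ell$ has norm $O_p(\sqrt{\ell/T})=o_p(1/m)$. Its integral against a fixed bounded function is also $o_p(1/m)$.

*The function $\hat y-y$ is negligible.* We have

$$\hat y-y=(\mathcal MVN,N)+(\mathcal MVF+D,N)+\frac{(\mathcal M(WN-N),f)}{m-1}+\frac{(\mathcal M(WF-F),f)}{m-1}+(M^-,F-f).$$

This expression is linear in $(\mathcal M,D)$. The map $\mathcal M$ lies in the finite dimensional span of the maps $x\mapsto A_0xA_0'$ with constant real contractions $A_0$. After expansion in a fixed basis, we may thus take $\mathcal M$ to be one such map and $D$ to be deterministic.

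The first term is then negligible by lemma A.2 and the variance bound of lemma A.4. The next two are negligible by that variance bound with deterministic $g$. The last two have integrated modulus $O_p(1/T)$.

*The function $y-a/m$ is negligible.* Write $M=M_0+\mathcal M_0WN+R$, where $M_0=\mathcal M_0f+D_0$. Then $|M_0|^2=\gamma$, and $\|R\|=O_p(T^{-1/2})$ because $m^2/T\to0$. Further,

$$-y=(M,WF-f)+(R,WN)+(M_0,WN)+(\mathcal M_0WN,WN).$$

The first two terms have integrated modulus $O_p(T^{-1/2})$. The variance bound of lemma A.4 applies to the third with $g=W(\varphi M_0)$, and to the fourth with $g=W(\varphi\mathcal M_0WN)$. The third has mean zero. By lemma A.2, applied to $J$ and to a multiple of $\beta e_n'$, the mean of the fourth is $-a/m$ up to an error of integrated modulus $O(1/T)$.

*Conclusion.* We have $\int\big||M|^2-\gamma\big|=O_p(m^{-1/2})$. A trigonometric polynomial $\varphi$ of degree at most $\ell$ satisfies $\sup\varphi^2\le(2\ell+1)\|\varphi\|^2$. Since $\ell^2/m\to0$, both $m^2\{L(\varphi/m)-L(0)\}$ and $m^2\{\mathrm{CV}(\varphi/m)-\mathrm{CV}(0)\}$ equal

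$$\mathcal Q(\varphi)+o_p(1)(1+\|\varphi\|^2),\qquad\mathcal Q(\varphi)=\int(\gamma\varphi^2-2a\varphi),$$

uniformly over $\varphi\in m\mathcal Z$. The same expansion holds for each fixed bounded $\varphi$.

Let $\varphi^*=a_+/\gamma$. Then $\mathcal Q(\varphi^*)=-\int a_+^2/\gamma$, and for $\varphi\ge0$,

$$\mathcal Q(\varphi)-\mathcal Q(\varphi^*)\ge(\min\gamma)\,\|\varphi-\varphi^*\|^2 .$$

The Fejér means of the continuous function $\varphi^*$ converge uniformly to it and eventually belong to $m\mathcal Z$. Comparison with them shows that the minimizers of both criteria over $m\mathcal Z$ converge to $\varphi^*$ in norm, in probability. Inserting this in the expansion proves all the assertions. □

## References

Barigozzi, M. and Farnè, M. (2024). An algebraic estimator for large spectral density matrices. *J. Amer. Statist. Assoc.* 119, 498–510.

Beltrão, K. I. and Bloomfield, P. (1987). Determining the bandwidth of a kernel spectrum estimate. *J. Time Ser. Anal.* 8, 21–38.

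Böhm, H. and von Sachs, R. (2008). Structural shrinkage of nonparametric spectral estimators for multivariate time series. *Electron. J. Statist.* 2, 696–721.

Böhm, H. and von Sachs, R. (2009). Shrinkage estimation in the frequency domain of multivariate time series. *J. Multivariate Anal.* 100, 913–935.

Chang, C. C. and Politis, D. N. (2014). Aggregation of spectral density estimators. *Statist. Probab. Lett.* 94, 204–213.

de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence.* Springer.

Fiecas, M. and Ombao, H. (2011). The generalized shrinkage estimator for the analysis of functional connectivity of brain signals. *Ann. Appl. Statist.* 5, 1102–1125.

Fiecas, M. and von Sachs, R. (2014). Data-driven shrinkage of the spectral density matrix of a high-dimensional time series. *Electron. J. Statist.* 8, 2975–3003.

Forni, M., Hallin, M., Lippi, M. and Reichlin, L. (2000). The generalized dynamic-factor model: identification and estimation. *Rev. Econ. Statist.* 82, 540–554.

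Hurvich, C. M. (1985). Data-driven choice of a spectrum estimate: extending the applicability of cross-validation methods. *J. Amer. Statist. Assoc.* 80, 933–940.

Ledoit, O. and Wolf, M. (2003). Improved estimation of the covariance matrix of stock returns with an application to portfolio selection. *J. Empirical Finance* 10, 603–621.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Matsuda, Y., Yajima, Y. and Tong, H. (2006). Selecting models with different spectral density matrix structures by the cross-validated log likelihood criterion. *Bernoulli* 12, 221–249.

Mies, F. and Steland, A. (2022). Projection inference for high-dimensional covariance matrices with structured shrinkage targets. arXiv:2211.02368.

Robinson, P. M. (1991). Automatic frequency domain inference on semiparametric and nonparametric models. *Econometrica* 59, 1329–1363.

Rudemo, M. (1982). Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.* 9, 65–78.

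Sancetta, A. (2008). Sample covariance shrinkage for high dimensional dependent data. *J. Multivariate Anal.* 99, 949–967.

Sun, Y., Li, Y., Kuceyeski, A. and Basu, S. (2018). Large spectral density matrix estimation by thresholding. arXiv:1812.00532.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.
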